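\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Sp}{\mathcal S_+}
\newcommand{\Sb}{\bar S}
\newcommand{\Vb}{\bar V}

\title{Existence and uniqueness of the joint maximum likelihood estimate
in the random covariance model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random covariance model, the covariance matrices of $k$ studies are drawn
from a $p$-dimensional inverse Wishart distribution with scale matrix $\Psi$ and
$\nu$ degrees of freedom. Both parameters are estimated in practice, but the
available uniqueness result treats $\nu$ as known. We remove this restriction
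without raising the required sample size. If there are at least $p$ observations
in total and the homogeneous limit $\nu=\infty$ is admitted, then the likelihood
almost surely has exactly one global maximum in the two parameters jointly. This
includes the centered multivariate $t$ distribution with unknown degrees of
freedom. Other local maxima can occur. For a fixed number of large heterogeneous
studies of sizes $n_1\ge n_2\ge\dots\ge n_k$, they are absent with probability
tending to one if and only if $n_1/n_2^2\to0$. We also characterize the data for
which a maximum exists, and show that the EM-based fitting procedure almost
surely converges to a local maximum.
\end{abstract}

\section{Introduction}

Gene correlation networks are built from estimated covariance matrices, and a
single study is often too small to estimate these well. When several studies are
combined, allowance must be made for the differences between them. The random
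covariance model (RCM) of Bilgrau et al.\ (2015) does so by drawing the covariance
matrix of each study from an inverse Wishart distribution. The scale matrix $\Psi$
carries the common structure, and the degrees of freedom $\nu$ measure how alike
the studies are. The main theoretical result of that paper, its Proposition~3,
says that for \emph{fixed} $\nu$ the likelihood has a unique maximum in $\Psi$
when the total sample size is at least the dimension. The fitting procedure,
however, also estimates $\nu$, and the authors leave open whether it can end at a
saddle point or at a maximum which is not global.

We know of no uniqueness theorem for the joint problem, although related models
have received much attention. Besson, Bidon and Tourneret (2008) use a similar
hierarchy in signal processing, and Thompson et al.\ (2020) give algorithms for
the matrix-variate $t$ distribution, which is the marginal law of a study. With
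one observation per study the RCM is the centered multivariate $t$ model. For this
model Kent and Tyler (1991) settled the case of fixed $\nu$. Hasannasab et al.\
(2021) proved that, given more observations than dimensions in general position,
either a joint maximum exists or all maximizing sequences tend to the Gaussian
fit. They do not show uniqueness. Ayadi, Bouchard and Pascal (2026a) treat an
elliptical matrix version of the $t$ model with known degrees of freedom. For
unknown degrees of freedom they point to the difficulty of the joint likelihood
and use plug-in estimates instead (Ayadi, Bouchard and Pascal, 2026b).

We prove that the joint maximum exists and is unique almost surely, under the same
sample size condition as for fixed $\nu$. No concavity argument can give this,
since the likelihood may have several local maxima. We differentiate with respect
to the data instead, an idea developed in general by Cox (2020) and used for
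mixtures by Wang (2026). The step specific to the RCM is that the gradient of the
profile likelihood in the data determines $\nu$. We then find the exact condition
on the study sizes under which the additional local maxima disappear for large
studies. Multimodality is also known in unbalanced variance component models
(Gross, Drton and Petrovi\'c, 2012).

Section~\ref{sec:model} recalls the model and states the results, and
Section~\ref{sec:disc} discusses their scope. The proofs are collected in
Appendix~\ref{sec:proofs}.

\section{Joint estimation in the random covariance model}\label{sec:model}

Study $i=1,\dots,k$ has covariance matrix $\Sigma_i\sim\mathcal W_p^{-1}(\Psi,\nu)$,
where $\nu>p-1$ and $\Psi$ belongs to the cone $\Sp$ of positive definite
$p\times p$ matrices. Given $\Sigma_i$, the $n_i\ge1$ rows of the data matrix
$X_i$ are independent $\mathcal N_p(0,\Sigma_i)$, and the studies are independent.
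We write
\[
 N=\sum_i n_i,\qquad a_i=\nu+n_i,\qquad S_i=X_i^\top X_i,\qquad
 S=\sum_iS_i,\qquad \Sb=S/N,
\]
and stack the $X_i$ into an $N\times p$ matrix $X$. The Frobenius norm is denoted
by $\|\cdot\|$. ``Almost all $X$'' refers to Lebesgue measure, so such statements
hold with probability one under the RCM and under any other law with a density.

\subsection{The likelihood function}

Up to an additive constant, the log-likelihood $\ell$ is given by
\begin{equation}\label{eq:lik}
 2\ell=k\nu\log|\Psi|-\sum_i a_i\log|\Psi+S_i|+\gamma(\nu),\qquad
 \gamma(\nu)=2\sum_i\sum_{j=0}^{p-1}
 \log\frac{\Gamma((a_i-j)/2)}{\Gamma((\nu-j)/2)}.
\end{equation}
To include homogeneous studies, put $\Lambda=\Psi/\nu$. Since
$\gamma(\nu)-Np\log(\nu/2)\to0$ as $\nu\to\infty$, the log-likelihood is a
continuous function of $(\Lambda,\nu)$ on
\[
 \Omega=\Sp\times(p-1,\infty]
\]
if we set $2\ell=-N\log|2\Lambda|-\tr(\Lambda^{-1}S)$ at $\nu=\infty$. This is the
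Gaussian model with a single covariance matrix, whose estimate is the pooled
matrix $\Sb$. Local and global maxima are taken in $\Omega$. A \emph{stationary
point} always has finite $\nu$.

Whether a maximum exists depends on how the data lie relative to subspaces
$U\subseteq\mathbb R^p$. Let $r_i(U)=\dim(X_iU)$. If $X$ has rank $p$, then
$\sum_ir_i(U)\ge\dim U$, and we define
\begin{equation}\label{eq:nustar}
 \nu_*(X)=\max_{U\ne\{0\}}\frac{\sum_i n_i\{\dim U-r_i(U)\}}{\sum_i r_i(U)}.
\end{equation}
If $X$ has smaller rank, we set $\nu_*(X)=\infty$.

\begin{proposition}[Existence for given data]\label{prop:exist}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\nu\in(p-1,\infty)$ and regard $\ell$ as a function of $\Psi$.
If $\nu>\nu_*$, its gradient vanishes at exactly one point, which is the global
maximum. If $\nu=\nu_*$, it is bounded above but has no maximum. If $\nu<\nu_*$,
it is unbounded above.
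\item[(b)] The likelihood has a global maximum in $\Omega$ if and only if
$\nu_*\le p-1$.
\end{enumerate}
\end{proposition}

For $n_i=1$, the condition $\nu>\nu_*$ is that of Kent and Tyler (1991). Full rank
of $X$ does not imply it. For example, if $p=2$, $n_i=1$, and the $k\ge3$
observations are $e_1,\dots,e_1,e_2$, then $\nu_*\ge k-1$. The proof of Lemma~1 in
Bilgrau et al.\ (2015) uses only full rank, but it applies Jensen's inequality to
$\log|\cdot|$ in the wrong direction. Their Proposition~3 is nevertheless true
almost surely. It is the case $\nu_1=\nu_2$ of part (a) below, which is our main
result. Put
\[
 T=\sum_i\big\|\Sb^{-1/2}S_i\Sb^{-1/2}-n_iI\big\|^2,\qquad T_0=Np(p+1).
\]

\begin{proposition}[Joint existence and uniqueness]\label{prop:main}
Let $N\ge p$. For almost all $X$ the following hold.
\begin{enumerate}
\item[(a)] The likelihood has exactly one global maximum in $\Omega$. The same is
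true when $\nu$ is restricted to an interval $[\nu_1,\nu_2]\subset(p-1,\infty]$
chosen in advance.
\item[(b)] There are finitely many stationary points, and each has a nonsingular
Hessian. The values of $\ell$ at these points and at $(\Sb,\infty)$ are all
different.
\item[(c)] We have $T\ne T_0$, and $(\Sb,\infty)$ is a local maximum if and only
if $T<T_0$. In particular, the estimate of $\nu$ is finite if $T>T_0$.
\end{enumerate}
\end{proposition}

When all $n_i=1$, this gives the almost sure uniqueness of the joint estimate in
the centered multivariate $t$ model, whose degrees of freedom are
$\nu-p+1\in(0,\infty]$. In that case $T>T_0$ says that the kurtosis of Mardia
(1970), computed about zero, exceeds its Gaussian value $p(p+2)$.

The condition $N\ge p$ is necessary by Proposition~\ref{prop:exist}. The value
$\nu=\infty$ has to be admitted, since it is the estimate when $k=1$ or $N=p$
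(Lemma~\ref{lem:small}). The next result shows that the exceptional null set is
needed even when every $S_i$ is positive definite, and that ``global'' cannot be
replaced by ``local'' in part (a).

\begin{proposition}[Ties and non-global maxima]\label{prop:ties}
Let $p\ge1$, $k=2$ and $n_1=n_2=p$. For some $s\in(0,1)$, the data $S_1=I$,
$S_2=sI$ give at least two global maxima. Moreover, for a nonempty open set of
data there is a local maximum with finite $\nu$ which is not global.
\end{proposition}

\subsection{Unimodality for large studies}

A meta-analysis often consists of a few large studies. The number of local maxima
is then governed by the sizes of the two largest. Suppose $k\ge2$,
$n_1\ge\dots\ge n_k\ge p$, and all $S_i\in\Sp$. Let $\rho_1,\dots,\rho_p$ be the
eigenvalues of $(S_2/n_2)^{-1}(S_1/n_1)$, and measure the observed heterogeneity by
\[
 \delta=\sum_{j=1}^p\big(1-e^{-|\log\rho_j|/2}\big)^2 .
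\]

\begin{proposition}[Threshold for unimodality]\label{prop:uni}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{eq:crit}
 \delta>4kp(p+7)\Big(\frac{n_1}{n_2^2}+\frac{3k}{n_k}\Big).
\end{equation}
Then $T>T_0$, and $\ell$ has exactly one stationary point. It is the global
maximum and the only local maximum in $\Omega$.
\item[(b)] Let the data follow the RCM with $p$, $k$, $\Psi$ and $\nu<\infty$
fixed, and let $n_k\to\infty$. The probability that $\ell$ has only one local
maximum in $\Omega$ tends to one if and only if $n_1/n_2^2\to0$. It tends to zero
if $n_1/n_2^2\to\infty$.
\end{enumerate}
\end{proposition}

Thus enlarging one study can make the likelihood multimodal. The proof shows that
a dominant study turns the pooled estimate into a local maximum, while another
local maximum remains at a finite $\nu$.

\subsection{Convergence of the estimation procedure}

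The EM version of Algorithm~1 in Bilgrau et al.\ (2015) starts from
$\Psi_{(0)}\in\Sp$ and $\nu_{(0)}\in(p-1,\infty)$, and iterates
\begin{equation}\label{eq:alg}
 \Psi_{(t+1)}^{-1}=\frac1{k\nu_{(t)}}\sum_i(\nu_{(t)}+n_i)(\Psi_{(t)}+S_i)^{-1},
 \qquad \nu_{(t+1)}=\argmax_\nu\ \ell\big|_{\Psi=\Psi_{(t+1)}} .
\end{equation}
Those authors expected saddle points to be reached with probability zero. We
confirm this, and also control the escape of $\nu_{(t)}$ to infinity.

\begin{proposition}[Convergence]\label{prop:alg}
Let $N\ge p$. For almost all $X$, the sequence
$(\Psi_{(t)}/\nu_{(t)},\nu_{(t)})$ converges in $\Omega$ from every starting
point, and for every $\nu_{(0)}$ and almost all $\Psi_{(0)}$ its limit is a local
maximum. For all data satisfying the hypotheses of
Proposition~\ref{prop:uni}(a), it converges to the global maximum from every
starting point.
\end{proposition}

\section{Discussion}\label{sec:disc}

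The joint maximum likelihood estimate in the RCM is almost surely well defined as
soon as the pooled covariance matrix is invertible. No single study needs to have
$p$ observations. If the expected covariance $\Psi/(\nu-p-1)$ is required to
exist, Proposition~\ref{prop:main}(a) can be used with an interval such as
$[p+2,\infty]$. If study means are removed by orthonormal contrasts, the results
apply to the likelihood of the contrasts, with $n_i-1$ in place of $n_i$.

Uniqueness of the global maximum does not ensure that a local search finds it.
Condition \eqref{eq:crit} does, and it can be checked before fitting, but it
requires all studies to be much larger than $p$ and we have not optimized its
constants. We have not determined whether the likelihood is unimodal with high
probability when there are many studies of bounded size.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
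\item Auderset, C., Mazza, C. and Ruh, E. A. (2005). Angular Gaussian and Cauchy
estimation. \emph{J. Multivariate Anal.} 93.
\item Ayadi, I., Bouchard, F. and Pascal, F. (2026a). Covariance maximum
likelihood estimation for matrix-variate $t$-distributions: a unified treatment
across sample regimes. arXiv:2612.09275.
\item Ayadi, I., Bouchard, F. and Pascal, F. (2026b). Impact of the shape
parameter on the maximum likelihood estimator of the covariance matrix for the
$t$-distributions. arXiv:2612.13076.
\item Bennett, J., Carbery, A., Christ, M. and Tao, T. (2008). The Brascamp--Lieb
inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.} 17.
\item Besson, O., Bidon, S. and Tourneret, J.-Y. (2008). Covariance matrix
estimation with heterogeneous samples. \emph{IEEE Trans. Signal Process.} 56.
\item Bilgrau, A. E., Br\o ndum, R. F., Eriksen, P. S., Dybk\ae r, K. and
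B\o gsted, M. (2015). Estimating a common covariance matrix for network
meta-analysis of gene expression datasets in diffuse large B-cell lymphoma.
arXiv:1503.07990.
\item Cox, G. (2020). Almost sure uniqueness of a global minimum without
convexity. \emph{Ann. Statist.} 48. arXiv:1803.02415.
\item Gross, E., Drton, M. and Petrovi\'c, S. (2012). Maximum likelihood degree
of variance component models. \emph{Electron. J. Stat.} 6.
\item Guillemin, V. and Pollack, A. (1974). \emph{Differential Topology.}
Prentice-Hall.
\item Hasannasab, M., Hertrich, J., Laus, F. and Steidl, G. (2021). Alternatives
to the EM algorithm for ML estimation of location, scatter matrix, and degree of
freedom of the Student $t$ distribution. \emph{Numer. Algorithms} 87.
arXiv:1910.06623.
\item Kent, J. T. and Tyler, D. E. (1991). Redescending $M$-estimates of
multivariate location and scatter. \emph{Ann. Statist.} 19.
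\item Lee, J. D., Simchowitz, M., Jordan, M. I. and Recht, B. (2016). Gradient
descent only converges to minimizers. \emph{Proc. Conference on Learning Theory.}
\item Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with
applications. \emph{Biometrika} 57.
\item Shub, M. (1987). \emph{Global Stability of Dynamical Systems.} Springer.
\item Thompson, G. Z., Maitra, R., Meeker, W. Q. and Bastawros, A. (2020).
Classification with the matrix-variate-$t$ distribution.
\emph{J. Comput. Graph. Statist.} 29. arXiv:1907.09565.
\item Wang, H. (2026). Almost-sure uniqueness of the Gaussian location NPMLE.
arXiv:2609.23903.
\item Wiesel, A. (2012). Geodesic convexity and covariance estimation.
\emph{IEEE Trans. Signal Process.} 60.
\end{list}}

\appendix
\section{Proofs}\label{sec:proofs}

For invertible $G$, the substitution $X\mapsto XG$, $\Psi\mapsto G^\top\Psi G$
changes $\ell$ by a constant, preserves $\nu_*$ and $T$, and commutes with
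\eqref{eq:alg}. We refer to this as equivariance.

\subsection{Existence of likelihood maxima}

This section derives Proposition~\ref{prop:exist} from Lemmas~\ref{lem:bound}
and~\ref{lem:compact}. We use concavity along geodesics as in Auderset, Mazza and
Ruh (2005) and Wiesel (2012). Write
\[
 f(\Psi,\nu)=2\ell-\gamma(\nu)=-N\log|\Psi|-\sum_ia_i\log|I+\Psi^{-1}S_i|.
\]
If $\Psi^{-1}=G\diag(e^{t_1},\dots,e^{t_p})G^\top$, expansion in principal minors
gives
\begin{equation}\label{eq:minors}
 |I+\Psi^{-1}S_i|=\sum_{J\subseteq\{1,\dots,p\}}m_{iJ}\exp\Big(\sum_{j\in J}t_j\Big),
\end{equation}
where $m_{iJ}\ge0$ is the Gram determinant of the columns of $X_iG$ indexed by
$J$, and $m_{i\emptyset}=1$.

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Let $X$ have rank $p$. Fix $G$ and $y\in\mathbb R^p\setminus\{0\}$, and consider
the curve $(t_1,\dots,t_p)=sy$, $s\in\mathbb R$. Along it $\log|\Psi|$ is affine.
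The second derivative of the logarithm of \eqref{eq:minors} is the variance of
$\sum_{j\in J}y_j$ when $J$ is drawn with probabilities proportional to the terms
of the sum. Choose $j$ with $y_j\ne0$. Some $i$ has $m_{i\{j\}}>0$, and for this
$i$ the variance is positive. Hence $f$ has negative second derivative along the
curve. By simultaneous diagonalization, such curves join any two points of $\Sp$
and leave every point in every direction. A zero of $\nabla_\Psi f$ is therefore
the unique global maximum in $\Psi$, and the Hessian in $\Psi$ is negative
definite there.

By Lemma~\ref{lem:bound}, $f(\cdot,\nu)$ is bounded above if $\nu\ge\nu_*$, and
attains its supremum if $\nu>\nu_*$. Now let $\nu\le\nu_*$, and let $U$ attain the
maximum in \eqref{eq:nustar}, with $q=\dim U$. Given any $\Psi$, choose $G$ with
$GG^\top=\Psi^{-1}$ whose first $q$ columns span $U$. Let $y$ consist of $q$ ones
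followed by zeros. As $s\to\infty$, \eqref{eq:minors} gives
\[
 f=s\Big(qN-\sum_ia_ir_i(U)\Big)+O(1)=s(\nu_*-\nu)\sum_ir_i(U)+O(1).
\]
If $\nu<\nu_*$, this is unbounded. If $\nu=\nu_*$, it is strictly concave and
bounded below as $s\to\infty$, hence strictly increasing, so $\Psi$ is not a
maximum. If $X$ has rank less than $p$, the same curve with $U=\ker X$ gives
$f=sqN+O(1)$. This proves (a). Part (b) follows from (a), Lemma~\ref{lem:compact}
and the continuity of $\ell$.
\end{proof}

The first lemma adapts the finiteness argument of Bennett et al.\ (2008) for
Brascamp--Lieb constants. We write $t^\pm=\max(\pm t,0)$.

\begin{lemma}\label{lem:bound}
Let $X^\circ$ have rank $p$. There is a constant $c$ such that, for all $X$ in a
neighborhood of $X^\circ$, all finite $\nu\ge\nu_*(X^\circ)$ and all $\Psi\in\Sp$,
\[
 f(\Psi,\nu)\le c(k\nu+N)-N\sum_jt_j^--\{\nu-\nu_*(X^\circ)\}\sum_jt_j^+,
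\]
where $e^{t_1}\ge\dots\ge e^{t_p}$ are the eigenvalues of $\Psi^{-1}$.
\end{lemma}

\begin{proof}
We may take $G$ orthogonal in \eqref{eq:minors}. Fix an orthogonal $G^\circ$, let
$U_q$ be the span of its first $q$ columns, and put $r_{iq}=\dim(X_i^\circ U_q)$,
$r_{i0}=0$. The columns of $X_i^\circ G^\circ$ indexed by
$J_i=\{q:r_{iq}>r_{i,q-1}\}$ are linearly independent. So for some $c$, and all
$(X,G)$ near $(X^\circ,G^\circ)$, we have $m_{iJ}\ge e^{-c}$ for every $i$ and
$J\subseteq J_i$. Keeping only the term $J=\{j\in J_i:t_j>0\}$ gives, with
$t_{p+1}=0$,
\[
 \log|I+\Psi^{-1}S_i|\ge\sum_{j\in J_i}t_j^+-c
 =\sum_{q=1}^p(t_q^+-t_{q+1}^+)r_{iq}-c.
\]
By \eqref{eq:nustar} and $\sum_ir_{iq}\ge q$, we have
$\sum_ia_ir_{iq}\ge q\{N+\nu-\nu_*(X^\circ)\}$. Also
$\sum_qq(t_q^+-t_{q+1}^+)=\sum_jt_j^+$ and $-\log|\Psi|=\sum_jt_j$. This proves
the bound near $(X^\circ,G^\circ)$. Finitely many of the neighborhoods cover the
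compact orthogonal group, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:compact}
Suppose $\nu_*(X)\le p-1$ and $X^{(m)}\to X$. If $\theta_m\in\Omega$ and
$\ell(\theta_m;X^{(m)})$ is bounded below, then a subsequence of $\theta_m$
converges in $\Omega$.
\end{lemma}

\begin{proof}
Put $b=p+N$ and consider first the terms with $\nu\le b$. By
Lemma~\ref{lem:bound}, $f$ is bounded above there, while $\gamma(\nu)\to-\infty$
as $\nu\downarrow p-1$. So $\nu$ stays away from $p-1$, and the same lemma then
bounds all $|t_j|$.

For $\nu\ge b$, the function $\gamma(\nu)-Np\log\nu$ is bounded. Since
$\nu\log(1+x/\nu)$ is nondecreasing in $\nu$ for $x\ge0$,
\[
 a_i\log|I+(\nu\Lambda)^{-1}S_i|\ge(p+n_i)\log|I+(b\Lambda)^{-1}S_i|.
\]
Thus $2\ell\le f(b\Lambda,p)+\text{const}$ for $b\le\nu\le\infty$, and
Lemma~\ref{lem:bound} confines $\Lambda$ to a compact subset of $\Sp$.
\end{proof}

\subsection{The profile likelihood}\label{sec:profile}

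Let $\mathcal X_0=\{X:\nu_*(X)\le p-1\}$. This set is open, by
Lemma~\ref{lem:bound} and Proposition~\ref{prop:exist}(a). For
$X\in\mathcal X_0$, let $\Psi_\nu=\nu\Lambda_\nu$ be the maximizer for fixed
$\nu$, let $\Lambda_\infty=\Sb$, and let $L(\nu)=L(\nu;X)$ be the value of $\ell$
at $(\Lambda_\nu,\nu)$. Primes on $L$ denote derivatives in $\nu$.

By the implicit function theorem, $\Psi_\nu$ and $L$ are real analytic on
$(p-1,\infty)\times\mathcal X_0$. As $\nu\to\infty$, we have
$L(\nu)\ge\ell|_{\Lambda=\Sb}\to L(\infty)$, so $\Lambda_\nu\to\Sb$ by
Lemma~\ref{lem:compact}. Hence $\nu\mapsto(\Lambda_\nu,\nu)$ is continuous on
$(p-1,\infty]$. It maps the stationary points, local maxima and global maxima of
$L$ bijectively onto those of $\ell$. At a stationary point, $L''$ is the Schur
complement of the negative definite $\Psi$-block in the Hessian of $\ell$. That
Hessian is therefore nonsingular exactly when $L''\ne0$.

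At any $(\Lambda,\nu)$ with finite $\nu$, define
\[
 E_i=\Lambda^{-1/2}S_i\Lambda^{-1/2}-n_iI,\qquad
 V_i=(I+E_i/a_i)^{-1}\in\Sp,\qquad \Vb=\frac1k\sum_iV_i .
\]
With $d(V)=\tr V-p-\log|V|\ge0$, put
\[
 D=\sum_id(V_i),\qquad H(\nu)=\gamma'(\nu)-p\sum_i\log(a_i/\nu).
\]
Since $\Psi+S_i=a_i\Lambda^{1/2}V_i^{-1}\Lambda^{1/2}$, differentiation of
\eqref{eq:lik} gives
\begin{equation}\label{eq:scores}
\begin{gathered}
 2\nabla_\Psi\ell=k\nu\,\Psi^{-1/2}(I-\Vb)\Psi^{-1/2},\\
 2\partial_\nu\ell\big|_{\Psi\text{ fixed}}=H+\sum_i\log|V_i|,\qquad
 2\partial_\nu\ell\big|_{\Lambda\text{ fixed}}=H-D.
\end{gathered}
\end{equation}
In particular, $\Vb=I$ and $2L'=H-D$ at $\Lambda=\Lambda_\nu$.

\begin{lemma}\label{lem:H}
We have $H>0$, $H'<-H/\nu$, and $2\nu^2H\to T_0$ as $\nu\to\infty$. For
$\nu\ge2p$,
\[
 H\le\frac{p(p+7)}{\nu}\sum_i\frac{n_i}{a_i}.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be the digamma function. Then $H=\sum_iH_i$, where
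\[
 H_i=\int_\nu^{a_i}g(x)\,dx,\qquad
 g(x)=\sum_{j=0}^{p-1}\Big\{\frac12\psi'\Big(\frac{x-j}2\Big)-\frac1x\Big\}.
\]
Recall that $\psi'(u)=\int_0^\infty e^{-ut}h(t)\,dt$ with $h(t)=t/(1-e^{-t})$. The
function $h$ is convex, with $h(0)=1$, $h'(0)=1/2$ and $h'(\infty)=1$. Two
integrations by parts show that
\[
 \phi(u):=u^2\psi'(u)-u=\frac12+\int_0^\infty e^{-ut}h''(t)\,dt
\]
decreases from $1$ to $1/2$. Consequently
\[
 x^2g(x)=\sum_{j=0}^{p-1}\Big\{2\phi\Big(\frac{x-j}2\Big)\frac{x^2}{(x-j)^2}
 +\frac{jx}{x-j}\Big\}
\]
decreases to $p(p+1)/2$, and is at most $8p+p(p-1)$ for $x\ge2p$. This gives
$H>0$ and the limit. It also gives $H_i\le\nu g(\nu)n_i/a_i$, which implies the
upper bound. Finally,
\[
 -H_i'=g(\nu)-g(a_i)\ge g(\nu)(1-\nu^2/a_i^2)>g(\nu)n_i/a_i\ge H_i/\nu.\qedhere
\]
\end{proof}

For $(\Lambda,X)$ in a compact set, $V_i=I-E_i/\nu+O(\nu^{-2})$ as $\nu\to\infty$.
Moreover, $d(V)=\frac12\|V-I\|^2+O(\|V-I\|^3)$ near $I$. Hence, for $X^\circ$ of
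rank $p$,
\begin{equation}\label{eq:limit}
 2\nu^2(H-D)\to T_0-T(X^\circ)\qquad\text{as }
 (\Lambda,\nu,X)\to(\Sb(X^\circ),\infty,X^\circ).
\end{equation}

\begin{lemma}\label{lem:ends}
Let $X\in\mathcal X_0$. Then $L'>0$ near $p-1$. If also $T\ne T_0$, then $L'$ has
finitely many zeros, and $\infty$ is a local maximum of $L$ if and only if
$T<T_0$.
\end{lemma}

\begin{proof}
The function $F(\nu)=\max_\Psi f(\Psi,\nu)=2L-\gamma$ is a supremum of decreasing
affine functions, so it is convex and nonincreasing. By Lemma~\ref{lem:bound} it
has a finite limit $F_0$ as $\varepsilon=\nu-p+1\downarrow0$. Thus
$0\ge\varepsilon F'(\nu)\ge F(\nu)-F_0\to0$. The pole of $\Gamma$ at zero gives
$\varepsilon\gamma'(\nu)\to2k$, so $L'>0$ near $p-1$. If $T\ne T_0$, then by
\eqref{eq:limit} $L'$ has the sign of $T_0-T$ for all large $\nu$. The zeros of
the analytic function $L'$ then lie in a compact interval and are finite in
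number.
\end{proof}

\subsection{Uniqueness of the joint maximum}

Proposition~\ref{prop:main} rests on Lemmas~\ref{lem:generic}--\ref{lem:small}
below and on the following form of the transversality theorem (Guillemin and
Pollack, 1974, Chapter~2, \S3). Let $\varphi(z,X)$ be a smooth real function on a
product of open Euclidean sets, with $\nabla_X\varphi\ne0$ everywhere. Then, for
almost all $X$, no $z$ satisfies both $\varphi=0$ and $\nabla_z\varphi=0$. When
there is no variable $z$, this says that $\varphi\ne0$ almost everywhere.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:generic} we may assume $X\in\mathcal X_0$. A global maximum then
exists by Proposition~\ref{prop:exist}(b), and a maximum over $[\nu_1,\nu_2]$
exists because $L$ is continuous. If $k=1$ or $N=p$, all assertions follow from
Lemma~\ref{lem:small}.

Otherwise let $X$ range over the set $\mathcal X$ of Lemma~\ref{lem:key}.
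Lemma~\ref{lem:ends} gives (c) and the finiteness in (b). Let
$B=\{\nu_1,\nu_2,\infty\}$, and consider the functions
\[
 L'(\nu;X),\quad L(\nu;X)-L(\mu;X),\quad L(\nu;X)-L(\beta;X),\quad
 L(\alpha;X)-L(\beta;X).
\]
Here $\nu,\mu\in(p-1,\infty)$ are variables, $\alpha,\beta\in B$ are fixed, and
the two arguments in each difference are required to be distinct. By
Lemma~\ref{lem:key}, each function has a nowhere vanishing gradient in $X$. Apply
the transversality theorem to each of them. The first shows that, for almost all
$X$, $L'$ and $L''$ have no common zero. The other three show that, for almost all
$X$, $L$ is injective on $\{\nu:L'(\nu)=0\}\cup B$. This proves (b). Every
maximizer of $L$ over $(p-1,\infty]$ or over $[\nu_1,\nu_2]$ lies in this set, so
(a) follows.
\end{proof}

\begin{lemma}\label{lem:generic}
If $N\ge p$, then almost all $X$ belong to $\mathcal X_0$.
\end{lemma}

\begin{proof}
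Fix $1\le q\le p$ and integers $0\le r_i\le\min(n_i,q)$. The $q$-dimensional
subspaces of $\mathbb R^p$ form a manifold of dimension $q(p-q)$, and the
$n_i\times q$ matrices of rank $r_i$ have codimension $(n_i-r_i)(q-r_i)$. So the
pairs $(U,X)$ with $\dim U=q$ and $r_i(U)=r_i$ for all $i$ form a manifold of
dimension
\[
 Np+q(p-q)-\sum_i(n_i-r_i)(q-r_i).
\]
If this is less than $Np$, the projection of the manifold to the $X$ coordinate is
a null set. There are finitely many choices of $q$ and $(r_i)$. Hence almost every
$X$ has rank $p$ and satisfies $\sum_i(n_i-r_i)(q-r_i)\le q(p-q)$ for all $U$
simultaneously, where $q=\dim U$ and $r_i=r_i(U)$. Using $q\le\sum_ir_i$ and
$r_i(q-r_i)\le r_i(q-1)$, we obtain
\[
 \sum_in_i(q-r_i)\le q(p-q)+\sum_ir_i(q-r_i)\le(p-1)\sum_ir_i.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:key}
Let $k\ge2$ and $N>p$. There is an open set $\mathcal X\subseteq\mathcal X_0$ with
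null complement such that, for $X\in\mathcal X$, we have $T\ne T_0$, and the map
$\nu\mapsto\nabla_XL(\nu;X)$ is injective on $(p-1,\infty]$ and has nonzero
derivative at every finite $\nu$.
\end{lemma}

\begin{proof}
Put $K_{ij}=X_i\Sb^{-1}X_j^\top$ and
\[
 C=(n_1I-K_{11})K_{12}-K_{12}(n_2I-K_{22}),\qquad
 \mathcal X=\{X\in\mathcal X_0:C\ne0,\ T\ne T_0\}.
\]
This set is open. As $C$ and $T-T_0$ are rational in $X$, its complement is null
provided neither function vanishes identically. To check this, take $0<u<1$ and
let the first rows of $X_1$ and $X_2$ be $\sqrt u\,e_1^\top$ and
$\sqrt{1-u}\,e_1^\top$. Let $p-1$ of the other $N-2$ rows be
$e_2^\top,\dots,e_p^\top$, and let the rest be zero. Then $S=I$, the upper left
entry of $C$ is
\[
 N\sqrt{u(1-u)}\,\{n_1-n_2+N(1-2u)\},
\]
and $T=(Nu-n_1)^2+(N-Nu-n_2)^2+\text{const}$. Both are nonconstant in $u$.

Now fix $X\in\mathcal X$. Since the gradient in $\Psi$ vanishes at $\Psi_\nu$, we
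have $\nabla_{X_i}L(\nu;X)=-Z_i(\nu)^\top$, where
\begin{equation}\label{eq:Z}
 (\Psi_\nu+S_i)Z_i(\nu)=(\nu+n_i)X_i^\top\quad(\nu<\infty),\qquad
 Z_i(\infty)=\Sb^{-1}X_i^\top .
\end{equation}
The likelihood equation $\sum_ia_i(\Psi_\nu+S_i)^{-1}\Psi_\nu=k\nu I$ is
equivalent to
\begin{equation}\label{eq:ZX}
 \sum_iZ_i(\nu)X_i=\sum_ia_i(\Psi_\nu+S_i)^{-1}S_i=NI .
\end{equation}

Write $Z=(Z_1,\dots,Z_k)$. Suppose that $Z(\nu)=Z(\mu)$ for finite $\nu\ne\mu$, or
that $Z'(\nu)=0$. Subtracting or differentiating in \eqref{eq:Z} gives
$MZ_i(\nu)=X_i^\top$ for all $i$, where $M=(\Psi_\nu-\Psi_\mu)/(\nu-\mu)$ or
$M=d\Psi_\nu/d\nu$, respectively. Multiply on the right by $X_i$ and sum over $i$.
By \eqref{eq:ZX} we get $M=\Sb$, and so $Z(\nu)=Z(\infty)$.

It therefore suffices to exclude $Z(\nu)=Z(\infty)$ for finite $\nu$. If this
equality holds, then \eqref{eq:Z} gives
$\Psi_\nu\Sb^{-1}X_j^\top=X_j^\top(a_jI-K_{jj})$, and hence
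\[
 X_i\Sb^{-1}\Psi_\nu\Sb^{-1}X_j^\top=K_{ij}(a_jI-K_{jj})\qquad\text{for all }i,j.
\]
Compare the case $(i,j)=(1,2)$ with the transpose of the case $(2,1)$. Since
$\Psi_\nu$ is symmetric, $(a_1I-K_{11})K_{12}=K_{12}(a_2I-K_{22})$. The terms
$\nu K_{12}$ cancel and leave $C=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:small}
If $X\in\mathcal X_0$ and either $k=1$ or $N=p$, then $L'>0$ everywhere and
$T<T_0$.
\end{lemma}

\begin{proof}
If $k=1$, then $T=0$. Also $V_1=I$ at $\Lambda_\nu$, so $2L'=H>0$.

If $N=p$, we may take $X=I$ by equivariance. The $S_i$ are then complementary
coordinate projections, and $T=p\sum_in_i(p-n_i)<T_0$. By \eqref{eq:ZX},
$\Psi_\nu=\sum_i(a_i/p-1)S_i$, so
\begin{align*}
 2L'&=\gamma'(\nu)-\sum_in_i\log\frac{a_i}{a_i-p}\\
 &=\sum_i\sum_{j=0}^{n_i-1}\Big\{\psi\Big(\frac{a_i-j}2\Big)
 -\psi\Big(\frac{a_i-p-j}2\Big)-\log\frac{a_i}{a_i-p}\Big\}.
\end{align*}
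The second line uses the identity
$\sum_{j=0}^{p-1}(c_j-c_{j+n})=\sum_{j=0}^{n-1}(c_j-c_{j+p})$. Since
$\psi'(u)>1/u$, each difference of digamma functions exceeds
$\log\{(a_i-j)/(a_i-p-j)\}\ge\log\{a_i/(a_i-p)\}$. Every term is thus positive.
\end{proof}

\subsection{Ties and non-global maxima}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Let $X(s)$ consist of $X_1=I$ and $X_2=\sqrt s\,I$, for $0\le s\le1$. Then
$\nu_*=0$ for $s>0$ and $\nu_*=p$ for $s=0$. Throughout,
\[
 T=2p^3\Big(\frac{1-s}{1+s}\Big)^2<2p^2(p+1)=T_0 .
\]
Let $A$ be the set of $s\in(0,1]$ for which some global maximum has finite $\nu$.
At $s=0$ the likelihood is unbounded for $\nu\in(p-1,p)$, while its maximum at
$\nu=\infty$ is bounded over $s\in[0,1]$. As $\ell$ is continuous in $s$ for fixed
parameters, all small $s>0$ lie in $A$. At $s=1$, the choice $\Lambda=I/p$ gives
$V_1=V_2=I$, so $2L'=H>0$ and $1\notin A$.

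The set $A$ is closed in $(0,1]$. Indeed, let $s_m\in A$ tend to $s>0$. By
Lemma~\ref{lem:compact}, a subsequence of the corresponding finite maximizers
converges, and its limit is a global maximum for $X(s)$. Along the subsequence
$H=D$. Since $T<T_0$, \eqref{eq:limit} shows that the limit is not $(\Sb,\infty)$.

So $A$ has a largest element $s_0<1$. For $s>s_0$, the only global maximum is
$(\Sb,\infty)$. By continuity this point is also a global maximum at $s_0$, which
gives the tie.

Let $\tilde\nu$ be a finite maximizer of $L$ at $s_0$. By Lemma~\ref{lem:ends}, it
lies inside a compact interval $J\subset(p-1,\infty)$ at whose endpoints $L$ is
smaller than $L(\tilde\nu)$. These strict inequalities persist for all $X$ near
$X(s_0)$, so for such $X$ there is a local maximum of $L$ inside $J$. For $s$
slightly above $s_0$ we also have $\max_JL<L(\infty)$, and this persists in a
neighborhood of $X(s)$.
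\end{proof}

\subsection{Unimodality}

Here all $S_i\in\Sp$, so $\nu_*=0$. Put $w_i=n_i/a_i$ and $\nu^\circ=n_k/(3k)$.
Lemma~\ref{lem:large} treats large $\nu$, and Lemma~\ref{lem:curv} treats
$\nu\le\nu^\circ$.

\begin{proof}[Proof of Proposition~\ref{prop:uni}]
(a) Since $\delta<p$, condition \eqref{eq:crit} implies $\nu^\circ>2p$. Using
$w_1\le1$ and $\nu w_1\le n_1$, we have for $\nu\ge\nu^\circ$
\[
 \frac{w_1}{\nu w_2^2}=\frac{w_1(\nu+n_2)^2}{\nu n_2^2}
 \le2w_1\Big(\frac\nu{n_2^2}+\frac1\nu\Big)
 \le2\Big(\frac{n_1}{n_2^2}+\frac{3k}{n_k}\Big).
\]
By Lemma~\ref{lem:large} and \eqref{eq:crit}, there is $c<1$ such that
$0<H\le cD$ for all $\nu\ge\nu^\circ$. So $L'<0$ on $[\nu^\circ,\infty)$, and
letting $\nu\to\infty$ gives $T_0\le cT$. By Lemma~\ref{lem:ends}, $L'>0$ near
$p-1$. By Lemma~\ref{lem:curv}, $L'$ changes sign from positive to negative at
each of its zeros. It therefore has exactly one zero, which proves (a).

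(b) As $n_k\to\infty$, the vector $(S_i/n_i)_i$ converges in distribution to
$(\Sigma_i)_i$, which has a positive density on $\Sp^k$. So $\delta$ converges in
distribution to an almost surely positive variable. If $n_1/n_2^2\to0$, then
\eqref{eq:crit} holds with probability tending to one.

For the other assertions, note that $w_2\ge1/2$ at $\nu^\circ$.
Lemma~\ref{lem:large} gives $H/D\le8kp(p+7)/(\delta\nu^\circ)$ there, which tends
to zero in probability. Thus, with probability tending to one, $L'(\nu^\circ)<0$
and $L$ has a local maximum in $(p-1,\nu^\circ)$.

Let $\varepsilon\ge0$ be the least number such that
$S_i/n_i\preceq(1+\varepsilon)S_j/n_j$ for all $i,j$. At $\Lambda=\Sb$ we have
$\|E_i\|\le\sqrt p\,\varepsilon n_i$ and $E_1=-\sum_{i\ge2}E_i$. Hence
$T\le k^2p\varepsilon^2n_2^2$. On the event $k^2\varepsilon^2<n_1/n_2^2$ it
follows that $T<T_0$, so $\infty$ is a local maximum too. The variable
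$\varepsilon$ converges in distribution to a finite limit which gives positive
probability to every neighborhood of zero. So the probability of this event tends
to one if $n_1/n_2^2\to\infty$. It has a positive lower limit along any
subsequence on which $n_1/n_2^2$ is bounded away from zero.
\end{proof}

\begin{lemma}\label{lem:large}
If $\delta>0$ and $\nu\ge2p$, then for every $\Lambda$,
\[
 \frac HD\le\frac{2kp(p+7)}{\delta}\,\frac{w_1}{\nu w_2^2}.
\]
\end{lemma}

\begin{proof}
As $w_1\ge\dots\ge w_k$, Lemma~\ref{lem:H} reduces the claim to
$D\ge w_2^2\delta/2$. Put $\chi(t)=(1-e^{-t})^2$ and $\hat S_i=S_i/n_i$, and let
$\lambda_{ij}$ be the eigenvalues of $\Lambda^{-1}\hat S_i$. The eigenvalues of
$V_i^{-1}$ are $x=1+w_i(\lambda_{ij}-1)$. Each contributes to $D$ the amount
\[
 \frac1x-1+\log x=\int_1^x\frac{u-1}{u^2}\,du
 \ge\frac{(x-1)^2}{2\max(1,x)^2}\ge\frac{w_i^2}2\chi(|\log\lambda_{ij}|).
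\]
The number of positive eigenvalues of a symmetric matrix is subadditive. Apply
this to
\[
 \hat S_1-e^{2t}\hat S_2=(\hat S_1-e^t\Lambda)+(e^t\Lambda-e^{2t}\hat S_2),
 \qquad t>0,
\]
and to the same identity with the two studies interchanged. Adding the results
gives
\[
 \#\{j:|\log\rho_j|>2t\}\le\#\{(i,j):i\le2,\ |\log\lambda_{ij}|>t\}.
\]
Integration against $\chi'(t)\,dt$ yields
$\delta\le\sum_{i\le2}\sum_j\chi(|\log\lambda_{ij}|)\le2D/w_2^2$.
\end{proof}

\begin{lemma}\label{lem:curv}
If $\nu\le\nu^\circ$ and $L'(\nu)=0$, then $L''(\nu)<0$.
\end{lemma}

\begin{proof}
Fix $\Lambda=\Lambda_\nu$, so that $\sum_iV_i=kI$ and $V_i\preceq kI$. Put
$\kappa=k\nu/a_k<1/3$ and $R=\sum_i\|V_i-I\|^2/a_i$. Then
$\nu V_i/a_i\preceq\kappa I$. The inequality $(v-1)^2\le2k(v-1-\log v)$ for
$0<v\le k$ gives $R\le2\kappa D/\nu$.

Replacing $\Lambda$ by $\Lambda^{1/2}(I+Y)\Lambda^{1/2}$, with $Y$ symmetric,
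changes $2\ell$ by
\[
 k\nu\log|I+Y|-\sum_ia_i\log|I+\nu V_iY/a_i|.
\]
We compute the Hessian of $2\ell$ in $(Y,\nu)$ at $Y=0$, using
$\partial_\nu V_i=(V_i-V_i^2)/a_i$. By \eqref{eq:scores}, its $\nu\nu$ entry is
$H'+R$. Its $YY$ block is the quadratic form $-Q$, where
\[
 Q(Y)=k\nu\|Y\|^2-\sum_i\frac{\nu^2}{a_i}\tr(V_iYV_iY)\ge k\nu(1-\kappa)\|Y\|^2 .
\]
Its mixed block is the linear form $P(Y)=\nu\sum_i\tr\{V_i(V_i-I)Y\}/a_i$. By the
Cauchy--Schwarz inequality,
\[
 P(Y)^2\le\nu^2\Big(\sum_i\frac{\|V_i^{1/2}(V_i-I)\|^2}{a_i^2}\Big)
 \Big(\sum_i\|V_i^{1/2}Y\|^2\Big)\le k\nu\kappa R\|Y\|^2 .
\]
Taking the Schur complement, we find
\[
 2L''=H'+R+\max_Y\{2P(Y)-Q(Y)\}\le H'+\frac R{1-\kappa}\le H'+\frac D\nu .
\]
Since $L'=0$, we have $D=H$, and the right-hand side is negative by
Lemma~\ref{lem:H}.
\end{proof}

\subsection{Convergence of the estimation procedure}

Convergence itself is shown in Lemma~\ref{lem:conv}. Saddle points are excluded by
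a stable manifold argument of the kind used by Lee et al.\ (2016) for gradient
descent. Note first that $\gamma''<0$, as in Proposition~2 of Bilgrau et al.\
(2015), and that $\gamma'$ decreases from $\infty$ to $0$. The maximizer
$\nu(\Psi)$ in \eqref{eq:alg} is therefore the unique solution of
$\gamma'(\nu)=\sum_i\log|I+\Psi^{-1}S_i|$, and it is analytic in $\Psi$.

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
The hypotheses of Lemma~\ref{lem:conv} hold for almost all $X$. They also hold
under \eqref{eq:crit}, where the only possible limit is the global maximum. By
Proposition~\ref{prop:main}(b,c), it remains to consider a stationary point which
has a nonsingular Hessian and is not a local maximum. We must show that the
starting values $\Psi_{(0)}$ leading to it form a null set. By equivariance we may
assume that it has $\Psi=I$.

Let $m(\Psi)$ be the value of $\ell$ at $\Psi$ and $\nu(\Psi)$. For $t\ge1$ we
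have $\Psi_{(t+1)}=\Phi(\Psi_{(t)})$, where the analytic map $\Phi:\Sp\to\Sp$ is
given by
\[
 \Phi(\Psi)^{-1}=\Psi^{-1}-\frac2{k\nu(\Psi)}\nabla m(\Psi).
\]
Its derivative at $I$ is $\mathrm{Id}+\frac2{k\nu}\nabla^2m$. Here $\nabla^2m$ is
the Schur complement of the entry $\gamma''/2<0$ in the Hessian of $\ell$ with
respect to $(\Psi,\nu)$. So it is nonsingular, has a positive eigenvalue, and
satisfies, for $Y\ne0$,
\[
 2\nabla^2m[Y,Y]\ge2\nabla_\Psi^2\ell[Y,Y]
 =-k\nu\|Y\|^2+\sum_ia_i\tr\big[\{(I+S_i)^{-1}Y\}^2\big]>-k\nu\|Y\|^2 .
\]
The derivative of $\Phi$ at $I$ thus has positive eigenvalues, none equal to one
and at least one greater than one. By the stable manifold theorem (Shub, 1987),
the points whose forward orbits stay in a small neighborhood of such a fixed point
lie in a submanifold $W$ of positive codimension.

The Jacobian determinant of $\Phi$ is analytic on the connected set $\Sp$ and
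nonzero at $I$, so it is nonzero almost everywhere. Preimages of null sets under
$\Phi$ are therefore null. Hence $\bigcup_{t\ge0}\Phi^{-t}(W)$ is null, and it
contains every $\Psi_{(1)}$ whose orbit tends to $I$. Finally, for fixed
$\nu_{(0)}$, the map $\Psi_{(0)}\mapsto\Psi_{(1)}^{-1}$ in \eqref{eq:alg} has a
negative definite derivative everywhere. So the corresponding $\Psi_{(0)}$ also
form a null set.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $X\in\mathcal X_0$ and $T\ne T_0$. From any starting point, the iterates
$\theta_t=(\Lambda_{(t)},\nu_{(t)})$, where $\Lambda_{(t)}=\Psi_{(t)}/\nu_{(t)}$,
converge to a stationary point or to $(\Sb,\infty)$. The latter is possible only
if $T<T_0$.
\end{lemma}

\begin{proof}
A subscript $t$ denotes evaluation at $\theta_t$. The first update in
\eqref{eq:alg} reads
$\Psi_{(t+1)}^{-1}=\Psi_{(t)}^{-1/2}\Vb_t\Psi_{(t)}^{-1/2}$. Bound each concave
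function $\log|\Psi+S_i|$ by its tangent at $\Psi_{(t)}$. Since the second update
cannot decrease $\ell$, this gives
\[
 2\ell(\theta_{t+1})-2\ell(\theta_t)\ge k\nu_{(t)}d(\Vb_t)\ge0 .
\]
By Lemma~\ref{lem:compact} the iterates stay in a compact subset of $\Omega$. All
limit points have the same likelihood, and
\begin{equation}\label{eq:sum}
 \sum_t\nu_{(t)}d(\Vb_t)<\infty .
\end{equation}
By \eqref{eq:scores}, the second update also gives
\begin{equation}\label{eq:nustep}
 H+\sum_i\log|V_i|=0\qquad\text{at }\theta_t,\ t\ge1 .
\end{equation}

By \eqref{eq:sum} and \eqref{eq:nustep}, any limit point $\theta$ with finite
$\nu$ is stationary, and hence is fixed by the continuous update map. Suppose such
a $\theta$ exists. By Lemma~\ref{lem:ends}, some closed ball around $\theta$
contains no other limit point. Choose a smaller open ball around $\theta$ which
the update maps into the first. Only finitely many iterates lie between the two
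balls, so the sequence eventually stays in the smaller ball and converges to
$\theta$.

Otherwise $\nu_{(t)}\to\infty$. From \eqref{eq:alg} we get
$\Psi_{(t+1)}\preceq\Psi_{(t)}+S$. As $\Lambda_{(t)}$ stays in a compact subset of
$\Sp$, it follows that $\nu_{(t)}=O(t)$. Furthermore,
\begin{equation}\label{eq:Vbar}
 \nu_{(t)}(I-\Vb_t)=\frac Nk\big(\Lambda_{(t)}^{-1/2}\Sb\Lambda_{(t)}^{-1/2}-I\big)
 +O(1/\nu_{(t)}).
\end{equation}
If $\Lambda_{(t)}$ eventually stayed away from $\Sb$, the terms of \eqref{eq:sum}
would be at least a positive constant times $1/t$, which is impossible. So
$(\Sb,\infty)$ is a limit point. No other point with $\nu=\infty$ has the same
likelihood, and hence $\theta_t\to(\Sb,\infty)$.

In this case, \eqref{eq:nustep} and the definition of $d$ give
\[
 k\big(\log|\Psi_{(t+1)}|-\log|\Psi_{(t)}|\big)=-k\log|\Vb_t|
 =k\,d(\Vb_t)+H_t-D_t .
\]
By \eqref{eq:Vbar} and \eqref{eq:limit}, the right-hand side multiplied by
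$2\nu_{(t)}^2$ tends to $T_0-T$. If $T>T_0$, then $|\Psi_{(t)}|$ would eventually
decrease. This contradicts $|\Psi_{(t)}|=\nu_{(t)}^p|\Lambda_{(t)}|\to\infty$, so
$T<T_0$.
\end{proof}

\end{document}
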